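# The Price of A Priori Targets in Convex Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Mahalanobis metric learning when the linear map is obtained from a convex problem whose targets and margins are fixed from the labels alone, as in the class-based virtual point method of Perrot and Habrard. We determine, up to absolute constants, the worst-case loss of the best such formulation. With $k$ classes and at least five features, guaranteeing all pairwise margins requires data whose margin ratio is about $k^{41/35}$ times what the semidefinite formulation needs. This factor suffices in every dimension. It is attained by adding one coordinate per pair of classes to the class-based virtual points. In comparison, regression onto fixed virtual points admits no finite factor once $k\ge3$. For equiprobable classes with margin ratio $\rho$, we also show that the best pairwise convex upper bound on the hinge risk has order $\rho^{-4/5}$, in the worst case over the number of classes and the dimension. Both results follow from a sharp inequality on separated point sets, which we prove by optimal transport.

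## 1 Introduction

A supervised metric learner looks for a representation in which distances reflect the labels. For a Mahalanobis metric with matrix $\mathbf M=\mathbf L\mathbf L^T$, an example $\mathbf x$ is represented by $\mathbf L^T\mathbf x$. A classical requirement is that squared distances be at most $\gamma_1$ within a class and at least $\gamma_{-1}$ across classes. These constraints are linear in $\mathbf M$, so they define a semidefinite program. The second family is not convex in $\mathbf L$.

Regressive Virtual Metric Learning (RVML) [1] recovers convexity in $\mathbf L$ by deciding beforehand where each example should go. Its class-based version regresses class $a$ onto the unit vector $\mathbf e_a$. Theorem 3 of [1] rests on the fact that the pairwise hinge risk is at most eight times the regression risk. A successful regression therefore certifies a good metric. It leaves open whether the convex problem can succeed whenever a good metric exists, and whether other targets or losses would do better.

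We answer this for all convex formulations whose targets and margins are fixed before the features are seen. Table 1 gives the factor by which the best margin ratio available in the data must exceed the requested ratio $\gamma_{-1}/\gamma_1$ for success to be guaranteed.

Table 1: Worst-case factors for $k$ classes and $d$ features, up to absolute constants.

| Formulation | Factor |
|---|---|
| Regression onto fixed virtual points, $k\ge 3$ | $\infty$ |
| Directions between the best class virtual points | $k^3$ |
| Best a priori convex formulation, $d\ge5$ | $k^{41/35}$ |
| The same, for $d=4,\ 3,\ 2,\ 1$ | $k^{7/6},\ k^{17/15},\ k\log k,\ k$ |
| Semidefinite program in $\mathbf M$ | $1$ |

We also determine how far the risk bound of [1] can be improved by changing the convex function that bounds the loss of each pair. For equiprobable classes and margin ratio $\rho$, the optimal worst-case bound has order $\rho^{-4/5}$. The regression bound can exceed $1$ however large $\rho$ is.

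Section 2 discusses earlier work. Section 3 gives the model, the optimal formulation and the theorems, and Section 4 concludes. All proofs are in the supplementary material.

## 2 Related work

Convex formulations in $\mathbf M$ go back to [2], and we use the pairwise hinge loss that [1] takes from [3]. The closest work is [1] itself. Later methods bound triplet losses using learned proxies [4] or centroids fixed before training [5]. Their bounds are shown to be accurate when the embedding is already close to these points, which does not say whether a linear map can bring it there. Their losses are also not convex in the embedding. We know of no earlier bound, upper or lower, for the best a priori convex formulation.

Fixed targets have mostly been studied for classification. Regression on class indicators is known to mask collinear classes [6, Section 4.2], and our Theorem 4 is an elementary metric version of this effect. Daniely, Sabato and Shalev-Shwartz [7] show that short output codes and balanced trees have large approximation error in low dimension when labels are assigned at random. We borrow their idea of random relabelling. Their obstruction does not apply to the one-versus-all and all-pairs codes [8]. Our lower bounds allow any output dimension, and our optimal formulation combines these two codes. Optimizing over all convex surrogates under a margin assumption was proposed, for binary classification, in [9].

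Our main tool concerns networks of cables under tension. The duality between such networks and monotone displacements is known [10]. Serre [11] used optimal transport to bound a positive semidefinite tensor field in terms of its divergence. We follow him in testing a stress against a transport map, and we use the polarity between sections and gradient images that is familiar from Monge–Ampère theory [12]. Serre's inequality concerns densities in a fixed dimension. Ours concerns finite separated sets, and its constant does not depend on the dimension. The two terms of our energy reflect the splitting of pairwise data into a gradient part and a cyclic part [13].

## 3 Contributions

We first define the formulations under study and describe an optimal one. We then state the matching bounds. Finally we examine what one virtual point per class can achieve. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants, and $k\ge 2$.

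### 3.1 A Priori Convex Formulations

Fix labels $y_1,\dots,y_n\in\{1,\dots,k\}$, with at least two examples in each class, and choose a representative $i_a$ of each class $a$. We normalize the margins to $\gamma_{-1}=1$ and $\gamma_1=\gamma\in(0,1]$. The classical constraints on the images $\mathbf z_1,\dots,\mathbf z_n$ are

$$\|\mathbf z_i-\mathbf z_j\|^2\le\gamma\ \text{ if } y_i=y_j,\qquad \|\mathbf z_i-\mathbf z_j\|^2\ge1\ \text{ if } y_i\ne y_j. \tag{1}$$

For $\rho\ge1$, a labelled set in $\mathbb R^d$ is *$\rho$-separable* if some $d\times d$ matrix $\mathbf L_0$ makes its squared distances at most $1/\rho$ within classes and at least $1$ across classes. The semidefinite program for (1) is thus feasible exactly when the sample is $(1/\gamma)$-separable.

**Definition 1.** A *convex target* is a convex set $\mathcal K\subseteq(\mathbb R^{d'})^n$, for any $d'$, all of whose elements satisfy (1). A sample *reaches* $\mathcal K$ if $(\mathbf L^T\mathbf x_i+\mathbf o)_{i\le n}\in\mathcal K$ for some matrix $\mathbf L$ and offset $\mathbf o$. The *threshold* $\rho_d(\mathcal K)$ is the infimum of the $\rho\ge1$ such that every $\rho$-separable sample in $\mathbb R^d$ with the given labels reaches $\mathcal K$.

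Suppose that a loss depends only on the labels and the images, is convex in the images, and certifies (1) when it is below some value. Then the corresponding sublevel set is a convex target. Class-based RVML is an example. Auxiliary variables, such as movable virtual points, are allowed if the problem is jointly convex, because projections preserve convexity. A regularizer on $\mathbf L$ cannot help a sample reach a target. Offsets are allowed in our lower bounds and unused in our upper bounds.

Our formulation uses a space with orthonormal basis $(\mathbf e_a)_a$, $(\mathbf e_{ab})_{a<b}$. Set $\mathbf e_{ba}=-\mathbf e_{ab}$ and

$$\mathbf w^*_{ab}=\frac{(\mathbf e_b-\mathbf e_a)+\mathbf e_{ab}}{\sqrt3}\qquad(a\ne b).$$

The first part joins two class-based virtual points. The second is private to the pair of classes. Let $\mathcal K^*$ be defined by the $n-k+\binom k2$ constraints

$$\|\mathbf z_i-\mathbf z_{i_{y_i}}\|\le\frac{\sqrt\gamma}2\quad(i\ne i_{y_i}),\qquad \langle\mathbf w^*_{ab},\mathbf z_{i_b}-\mathbf z_{i_a}\rangle\ge2\quad(a<b). \tag{2}$$

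Since $\|\mathbf w^*_{ab}\|=1$, the triangle inequality shows that $\mathcal K^*$ is a convex target. Finding $\mathbf L$ is a second-order cone problem.

### 3.2 Theoretical Analysis

Define

$$\Phi_1(k)=k,\quad\Phi_2(k)=k\log k,\quad\Phi_3(k)=k^{17/15},\quad\Phi_4(k)=k^{7/6},\quad\Phi_d(k)=k^{41/35}\ \ (d\ge5).$$

#### 3.2.1 An Inequality for Separated Points

Call $\boldsymbol\mu_1,\dots,\boldsymbol\mu_k$ *separated* if the differences $\Delta_{ab}=\boldsymbol\mu_b-\boldsymbol\mu_a$, $a\neq b$, have norm at least $1$. A *stress* is a symmetric nonnegative matrix $p$ with zero diagonal and $\sum_{a,b}p_{ab}=1$. Its net forces and its energy are

$$\mathbf f_a=\sum_bp_{ab}\Delta_{ab},\qquad \mathcal E(p)=\sum_{a,b}p_{ab}^2\|\Delta_{ab}\|^2+\sum_a\|\mathbf f_a\|^2 .$$

Stresses will be the dual variables of the cannot-link constraints.

**Theorem 1.**

*(i) Every stress on $k$ separated points of $\mathbb R^d$ satisfies $\mathcal E(p)\gtrsim1/\Phi_d(k)$. Some stress on $k$ separated points of $\mathbb R^{\min(d,5)}$ satisfies $\mathcal E(p)\lesssim1/\Phi_d(k)$.*

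*(ii) In any dimension, a stress on $k$ separated points with entries at most $1/(\delta k^2)$, where $0<\delta\le1$, satisfies $\mathcal E(p)\gtrsim\delta^{1/4}/k$. For every integer $r\ge3$ and $k=r^{12}$, some stress on $k$ separated points of $\mathbb R^4$ has entries $\lesssim r^8/k^2$ and $\mathcal E(p)\lesssim1/(kr^2)$.*

*Proof.* See Section 1 of the supplementary material. □

The exponent comes from a trade-off. Spreading the stress over long edges lowers the first term of the energy, but it creates net forces. On a $j$-dimensional grid with $j\ge3$, balancing the two gives energy $k^{-1-\alpha_j}$, where

$$\alpha_j=\frac{2(j-2)}{j(j+2)}.$$

Over the integers this is largest at $\alpha_5=6/35$. The main content of Theorem 1 is that no separated set, in any dimension, beats the five-dimensional grid by more than a constant factor.

#### 3.2.2 The Price in Margin

**Theorem 2.** *For all $d\ge1$, all $\gamma\in(0,1]$ and all labels with at least two examples in each of $k$ classes, every convex target satisfies $\rho_d(\mathcal K)\gtrsim\Phi_d(k)/\gamma$. The target (2) satisfies $\rho_d(\mathcal K^*)\lesssim\Phi_d(k)/\gamma$.*

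*Proof.* See Section 2 of the supplementary material. □

One target is therefore optimal, up to a constant, in all dimensions at once.

#### 3.2.3 The Price in Pairwise Risk

We now allow violated constraints and measure them by the hinge loss. Here $\gamma=0$ is also permitted.

**Definition 2.** A *convex pair bound* is a family of convex functions $\ell_{ab}:\mathbb R^{d'}\times\mathbb R^{d'}\to\mathbb R$ such that

$$\ell_{aa}(\mathbf z,\mathbf z')\ge[\|\mathbf z-\mathbf z'\|^2-\gamma]_+,\qquad \ell_{ab}(\mathbf z,\mathbf z')\ge[1-\|\mathbf z-\mathbf z'\|^2]_+\quad(a\ne b).$$

For independent draws $(\mathbf x,y),(\mathbf x',y')$ from a distribution $\mathcal D$, the smallest hinge risk that $\ell$ can certify is

$$B_\ell(\mathcal D)=\inf_{\mathbf L,\mathbf o}\ \mathbb E\,\ell_{yy'}(\mathbf L^T\mathbf x+\mathbf o,\mathbf L^T\mathbf x'+\mathbf o).$$

For class virtual points $\mathbf v_a$, the proof of Theorem 3 in [1] uses $\ell_{ab}=4\|\mathbf z-\mathbf v_a\|^2+4\|\mathbf z'-\mathbf v_b\|^2$. We propose instead

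$$\ell^*_{aa}=\|\mathbf z-\mathbf z'\|^2,\qquad\ell^*_{ab}=2\,[1-\langle\mathbf w^*_{ab},\mathbf z'-\mathbf z\rangle]_+ .$$

This is a convex pair bound because $1-t^2\le2(1-t)$. We call $\mathcal D$ *balanced* if its label is uniform, and $\rho$-separable if its support is.

**Theorem 3.** *Let $\rho\ge1$ and $\gamma\in[0,1]$.*

*(i) For all $k$ and $d$, every balanced $\rho$-separable distribution satisfies $B_{\ell^*}(\mathcal D)\lesssim\rho^{-4/5}$.*

*(ii) There is $k\asymp\rho^{6/5}$ such that every convex pair bound $\ell$ for $k$ classes satisfies $B_\ell(\mathcal D)\gtrsim\rho^{-4/5}$ for some finitely supported, balanced, $\rho$-separable distribution with $d=4$.*

*Proof.* See Section 3 of the supplementary material. □

When $\gamma\ge1/\rho$, these distributions admit a metric with zero hinge risk. The quantity in (ii) is then entirely due to the convex bound, and more data cannot reduce it.

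### 3.3 One Virtual Point per Class

#### 3.3.1 Using Regression

**Theorem 4.** *Let $k\ge3$.*

*(i) A convex target that is bounded, or that is a product of one set per example, has infinite threshold for every $d\ge1$.*

*(ii) Let $\min_{a\ne b}\|\mathbf v_a-\mathbf v_b\|^2=2$, which corresponds to $\gamma_{-1}=1$ in [1]. There is a balanced distribution on the line, $\rho$-separable for every $\rho$, on which every affine map has regression risk at least $1-2/k$.*

*Proof.* See Section 4 of the supplementary material. □

In case (ii), eight times the regression risk is at least $8/3$. This exceeds the hinge risk of $\mathbf L=\mathbf 0$.

#### 3.3.2 Using Directions

A natural repair keeps only the directions between the virtual points. For distinct $\mathbf v_1,\dots,\mathbf v_k$, let $\mathcal K_{\mathbf v}$ be the convex target given by the must-link constraints of (1) and by

$$\langle\mathbf z_j-\mathbf z_i,\mathbf v_{y_j}-\mathbf v_{y_i}\rangle\ge\|\mathbf v_{y_j}-\mathbf v_{y_i}\|\qquad(y_i\ne y_j).$$

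**Theorem 5.** *In the setting of Theorem 2, every choice of distinct virtual points has $\rho_d(\mathcal K_{\mathbf v})\gtrsim k^3/\gamma$. The choice $\mathbf v_a=\mathbf e_a$ has $\rho_d(\mathcal K_{\mathbf v})\lesssim k^3/\gamma$.*

*Proof.* See Section 5 of the supplementary material. □

The class-based points of [1] are thus optimal in this family, up to a constant. The pair coordinates in (2) lower the exponent from $3$ to $41/35$.

## 4 Conclusion

We have found the worst-case cost of making metric learning convex in the linear map through targets fixed from the labels. For $d\ge5$ it is a factor of order $k^{41/35}$ in margin ratio. For balanced classes and pairwise convex bounds, it is a certified risk of order $\rho^{-4/5}$ at the worst number of classes. The same directions are optimal for both criteria.

The lower bounds concern what a formulation can certify with margins set in advance. They do not bound nearest neighbor accuracy, and they do not cover targets computed from the features, such as the optimal transport variant of [1]. It would be interesting to know how much a cheap feature-dependent choice can recover, and how small the output dimension of an optimal target can be.

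## References

[1] M. Perrot and A. Habrard. Regressive virtual metric learning. In *Proc. of NIPS*, pages 1810–1818, 2015.

[2] E. Xing, A. Ng, M. Jordan, and S. Russell. Distance metric learning with application to clustering with side-information. In *Proc. of NIPS*, 2002.

[3] R. Jin, S. Wang, and Y. Zhou. Regularized distance metric learning: Theory and algorithm. In *Proc. of NIPS*, 2009.

[4] Y. Movshovitz-Attias, A. Toshev, T. Leung, S. Ioffe, and S. Singh. No fuss distance metric learning using proxies. In *Proc. of ICCV*, 2017.

[5] T.-T. Do, T. Tran, I. Reid, V. Kumar, T. Hoang, and G. Carneiro. A theoretically sound upper bound on the triplet loss for improving the efficiency of deep distance metric learning. In *Proc. of CVPR*, 2019.

[6] T. Hastie, R. Tibshirani, and J. Friedman. *The Elements of Statistical Learning*. Springer, second edition, 2009.

[7] A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. In *Proc. of NIPS*, 2012.

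[8] E. Allwein, R. Schapire, and Y. Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *JMLR*, 1:113–141, 2000.

[9] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *Proc. of ICML*, 2012.

[10] G. Bouchitté, O. Mattei, G. Milton, and P. Seppecher. On the forces that cable webs under tension can support and how to design cable webs to channel stresses. *Proc. R. Soc. A*, 475, 2019.

[11] D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré C*, 35:1209–1234, 2018.

[12] C. Gutiérrez. *The Monge–Ampère Equation*. Birkhäuser, 2001.

[13] X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Math. Program.*, 127:203–244, 2011.

[14] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

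# Supplementary Material

Each section proves one theorem. Besides convex separation and the minimax theorem, we use the existence of semi-discrete optimal transport in the following form.

**Fact ([14]).** *Given a cube $Q\subset\mathbb R^D$ and distinct points $\mathbf m_1,\dots,\mathbf m_k\in\mathbb R^D$, there are reals $\psi_1,\dots,\psi_k$ such that each cell*

$$Q_a=\{\mathbf u\in Q:\ \langle\mathbf u,\mathbf m_a\rangle-\psi_a\ge\langle\mathbf u,\mathbf m_b\rangle-\psi_b\ \text{ for all }b\}$$

*has volume $\mathrm{vol}(Q)/k$.*

Distinct cells meet in null sets. The conditions on $\psi$ are closed, so $\psi$ can be chosen as a measurable function of the points.

## 1 Proof of Theorem 1

We first show that small net forces imply a point whose neighborhood is small and, except in one case, nearly low-dimensional. We then compute the energy of grids.

**Lemma 1.** *Let $p$ be a stress on $k$ separated points of $\mathbb R^d$, and let $F>0$ satisfy $\sum_a\|\mathbf f_a\|\le1/F$. There are integers $N\in[1,k]$ and $j\in[1,\min(d,12)]$ such that $N\max_{a,b}p_{ab}\ge1/(8k)$ and one of the following holds:*

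*(a) $j=12$ and $N\lesssim kF^{-12}$;*

*(b) $j\le11$, $\ N^2\lesssim kF^{-j}$ and $\ 1/\mathcal E(p)\lesssim k\sum_{i=1}^Ni^{-2/j}$.*

*Proof.* **Step 1: transport.** Let $\mathbf G$ be a $13\times d$ standard Gaussian matrix. The points $\mathbf G\boldsymbol\mu_a$ are almost surely distinct. Apply the Fact to them with $Q=[-F,F]^{13}$. Given $\mathbf G$, draw independent points $\mathbf u_a$ uniformly from the cells $Q_a$. By the definition of the cells,

$$\beta_{ab}:=\psi_b-\psi_a-\langle\mathbf u_a,\mathbf G\Delta_{ab}\rangle\ge0\qquad\text{for all }a,b.$$

Let $\pi_a=\sum_bp_{ab}$ and, when $\pi_a>0$, let $P_a(b)=p_{ab}/\pi_a$. Independently of the above, draw $a\sim\pi$ and then draw $b,c$ independently from $P_a$. Put

$$\xi=\langle\mathbf u_b-\mathbf u_a,\mathbf G\Delta_{ac}\rangle=\beta_{ba}+\beta_{ac}-\beta_{bc}.$$

Since the $\beta$'s are nonnegative,

$$|\xi|=2[\xi]_+-\xi\le2(\beta_{ba}+\beta_{ac})-\xi. \tag{3}$$

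Condition on $\mathbf G$ and on all the points $\mathbf u_a$, and let $\omega=\sqrt{13}\,F\sum_a\|\mathbf G\mathbf f_a\|$. Since $p$ is symmetric, the terms in $\psi$ cancel on average, and

$$\mathbb E\beta_{ba}=\mathbb E\beta_{ac}=-\sum_a\langle\mathbf u_a,\mathbf G\mathbf f_a\rangle\le\omega.$$

Since $b$ and $c$ are independent given $a$,

$$|\mathbb E\xi|=\Big|\sum_{a:\pi_a>0}\langle\mathbb E_{b\sim P_a}\mathbf u_b-\mathbf u_a,\mathbf G\mathbf f_a\rangle\Big|\le2\omega.$$

Thus (3) has conditional mean at most $6\omega$. Moreover $\mathbb E\omega\le13F\sum_a\|\mathbf f_a\|\le13$. Define the deterministic seminorms

$$|\mathbf s|_{ab}=\mathbb E_{\mathbf G,\mathbf u}|\langle\mathbf u_b-\mathbf u_a,\mathbf G\mathbf s\rangle|.$$

We have proved that $\mathbb E_{a,b,c}|\Delta_{ac}|_{ab}\le K:=78$.

**Step 2: choice of a point and its neighbors.** Let $\mathcal E_a=\sum_bp_{ab}^2\|\Delta_{ab}\|^2$. For $a\sim\pi$, each of the conditions

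$$\pi_a\ge\frac1{4k},\qquad \mathcal E_a\le4\pi_a\mathcal E(p),\qquad\mathbb E_{b,c\sim P_a}|\Delta_{ac}|_{ab}\le4K$$

fails with probability at most $1/4$. For the last two this is Markov's inequality. Fix an $a$ that satisfies all three. The set

$$\mathcal N_1=\{c:\ p_{ac}>0,\ \ \mathbb E_{b\sim P_a}|\Delta_{ac}|_{ab}\le16K\}$$

has $P_a(\mathcal N_1)\ge3/4$.

Start from $V_0=\{\mathbf 0\}$. For $l=1,\dots,12$, let $\mathbf s_l$ be a vector of $\{\Delta_{ac}:c\in\mathcal N_1\}$ farthest from $V_{l-1}$. Let $h_l$ be its distance to $V_{l-1}$, and put $V_l=V_{l-1}+\mathbb R\mathbf s_l$. The $h_l$ are nonincreasing and $h_1\ge1$. Let $j$ be the last index with $h_j\ge1/4$. Then $1\le j\le\min(d,12)$.

With $K'=4\cdot12\cdot16K$, Markov's inequality shows that

$$\mathcal N_2=\Big\{b:\ \sum_{l\le j}|\mathbf s_l|_{ab}\le K'\Big\}$$

has $P_a(\mathcal N_2)\ge3/4$. Let $\mathcal N=\mathcal N_1\cap\mathcal N_2$ and $N=|\mathcal N|$. Note that $a\notin\mathcal N$. We have

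$$\sum_{b\in\mathcal N}p_{ab}\ge\frac{\pi_a}2\ge\frac1{8k},$$

which is the first claim. The Cauchy–Schwarz inequality gives $\pi_a^2/4\le\mathcal E_a\sum_{b\in\mathcal N}\|\Delta_{ab}\|^{-2}$, and therefore

$$\frac1{\mathcal E(p)}\le64k\sum_{b\in\mathcal N}\|\Delta_{ab}\|^{-2}. \tag{4}$$

**Step 3: volume of the neighboring cells.** Consider the random set

$$S=\{\mathbf u\in Q:\ |\langle\mathbf u-\mathbf u_a,\mathbf G\mathbf s_l\rangle|\le2K'\text{ for all }l\le j\}.$$

For $b\in\mathcal N$, Markov's inequality gives $\Pr(\mathbf u_b\in S)\ge1/2$. Given $(\mathbf G,\mathbf u_a)$, the point $\mathbf u_b$ is uniform on a cell of relative volume $1/k$. Summing over these cells,

$$\mathbb E\,\frac{\mathrm{vol}(S)}{\mathrm{vol}(Q)}\ge\frac N{2k}.$$

Let $J$ be the $j$-dimensional volume of the parallelepiped spanned by $\mathbf G\mathbf s_1,\dots,\mathbf G\mathbf s_j$. The projection of $S$ on their span has volume at most $(4K')^j/J$, and each fiber has volume $\lesssim F^{13-j}$. Hence $\mathrm{vol}(S)/\mathrm{vol}(Q)\lesssim F^{-j}/J$.

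By Gram–Schmidt orthogonalization, $J/(h_1\cdots h_j)$ is distributed as a product of independent $\chi$ variables with $13,12,\dots,14-j$ degrees of freedom. Each has at least two degrees of freedom, so its reciprocal has bounded mean. Comparing the two estimates gives

$$N\,h_1\cdots h_j\lesssim kF^{-j}. \tag{5}$$

If $j=12$, this gives (a), since every $h_l\ge1/4$.

**Step 4: packing.** Let $j\le11$. As $h_{j+1}<1/4$, each $\Delta_{ab}$ with $b\in\mathcal N$ is within $1/4$ of $V_j$. The projections of these vectors on $V_j$ are therefore at mutual distance at least $1/2$.

In the Gram–Schmidt basis of $V_j$, the $l$-th coordinate of such a projection has absolute value at most $\mathrm{dist}(\Delta_{ab},V_{l-1})\le h_l$. Packing balls of radius $1/4$ gives

$$N\lesssim\prod_{l\le j}(h_l+1/4)\lesssim h_1\cdots h_j.$$

With (5), we obtain $N^2\lesssim kF^{-j}$.

The same packing shows that at most $(5t)^j$ of these vectors have length at most $t$, for $t\ge1$. The $i$-th shortest thus has length at least $i^{1/j}/5$. Substituting in (4) proves (b). □

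In the next lemma, $\mathcal E$ is extended by the same formula to weights that do not sum to one. It is homogeneous of degree two.

**Lemma 2.** *Let $d\le5$, let $r\ge1$ and $m\ge8r$ be integers, and let $\kappa$ be an even function from $H=\{\mathbf h\in\mathbb Z^d:0<\|\mathbf h\|_\infty\le r\}$ to $(0,1]$. On the grid $\{1,\dots,m\}^d$ there are symmetric weights $q$ in $[0,1]$, with zero diagonal and total $W$, such that*

$$W\gtrsim m^d\sum_H\kappa(\mathbf h),\qquad\mathcal E(q)\le m^d\Big[\sum_H\kappa(\mathbf h)^2\|\mathbf h\|^2+\frac1{m^2}\Big(\sum_H\kappa(\mathbf h)\|\mathbf h\|^2\Big)^2\Big].$$

*Proof.* Let $g(\mathbf x)$ be the distance from $\mathbf x$ to the complement of $(0,m)^d$, divided by $m$. This function is $(1/m)$-Lipschitz, is at most $1$, and vanishes at lattice points outside the grid. Set

$$q_{\mathbf x,\mathbf x+\mathbf h}=g(\mathbf x)\,g(\mathbf x+\mathbf h)\,\kappa(\mathbf h)\qquad(\mathbf h\in H),$$

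and let all other weights be zero.

At the $\gtrsim m^d$ grid points of $[m/4,3m/4]^d$ we have $g(\mathbf x)\ge1/4$ and $g(\mathbf x+\mathbf h)\ge1/8$. This bounds $W$. The first term of the energy is bounded using $g\le1$. Since $\sum_H\kappa(\mathbf h)\mathbf h=\mathbf 0$, the net force at $\mathbf x$ equals

$$g(\mathbf x)\sum_H\big(g(\mathbf x+\mathbf h)-g(\mathbf x)\big)\kappa(\mathbf h)\,\mathbf h.$$

Its norm is at most $m^{-1}\sum_H\kappa(\mathbf h)\|\mathbf h\|^2$, which bounds the second term. □

*Proof of Theorem 1.* If $\sum_a\|\mathbf f_a\|>1/F$, then the Cauchy–Schwarz inequality gives $\mathcal E(p)\ge1/(kF^2)$. For both choices of $F$ below this is the desired lower bound. We may therefore assume that Lemma 1 applies. Let $C_0\ge1$ be a sufficiently large absolute constant.

**Lower bound in (i).** Take $F=C_0\sqrt{\Phi_d(k)/k}$. Case (a) requires $d\ge12$ and gives $1\le N\lesssim C_0^{-12}k^{-1/35}$, which is impossible for large $C_0$. So (b) holds.

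If $j\le2$, it gives $1/\mathcal E(p)\lesssim\Phi_j(k)\lesssim\Phi_d(k)$.

Now let $3\le j\le d$. We have $\alpha_3=2/15<\alpha_4=1/6<\alpha_5=6/35$. The inequality $\alpha_j\le6/35$ is equivalent to $(3j-14)(j-5)\ge0$, which holds for every integer $j$. Hence $k^{\alpha_j}\le\Phi_d(k)/k\le F^2$. It follows that $N^2\lesssim k^{1-j\alpha_j/2}=k^{4/(j+2)}$, and

$$1/\mathcal E(p)\lesssim kN^{1-2/j}\lesssim k^{1+\alpha_j}\le\Phi_d(k).$$

**Lower bound in (ii).** Take $F=C_0\delta^{-1/8}$. The first claim of Lemma 1 gives $k\le8N/\delta$. Case (a) would imply $1\lesssim C_0^{-12}\delta^{1/2}$, which is again impossible. In case (b),

$$N\lesssim\delta^{-1}F^{-j}\le\delta^{-(8-j)/8}.$$

For $j\le2$, the sum in (b) is at most $1+\log N\lesssim\delta^{-1/4}$. For $j\ge3$, it is

$$\lesssim N^{1-2/j}\lesssim\delta^{-(8-j)(j-2)/(8j)}\le\delta^{-1/4},$$

because $(8-j)(j-2)=2j-(j-4)^2\le 2j$.

**Example in (i).** We may assume $d\le5$. For bounded $k$, a stress on a single edge of length one has energy $1$, which suffices.

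For large $k$, apply Lemma 2 with $m=\lfloor k^{1/d}\rfloor$, $r=\lfloor m^{2/(d+2)}\rfloor$ and $\kappa(\mathbf h)=\|\mathbf h\|^{-2}$. Add $k-m^d$ further separated points with zero weights. Let $\Sigma=\sum_H\|\mathbf h\|^{-2}$. Since $|H|^2/m^2\lesssim r^{d-2}\lesssim\Sigma$, the stress $p=q/W$ satisfies $\mathcal E(p)\lesssim1/(k\Sigma)$.

Finally, $\Sigma$ has order $1$ for $d=1$, order $\log k$ for $d=2$, and order $r^{d-2}\asymp k^{\alpha_d}$ for $d=3,4,5$.

**Example in (ii).** Apply Lemma 2 with $d=4$, $m=r^3$ and $\kappa=1$. Then $W\gtrsim kr^4$ and $\mathcal E(q)\lesssim kr^6$. Since $k=r^{12}$, the stress $q/W$ has both stated properties. □

## 2 Proof of Theorem 2

We relate the energy to families of directions, deduce the existence of good linear maps, and construct the hard samples.

A *direction family* is a family of vectors $\mathbf w_{ab}=-\mathbf w_{ba}$, $a\ne b$, of norm at most one. Given separated points, write

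$$\mathbf A(p,\mathbf w)=\sum_{a\ne b}p_{ab}\,\mathbf w_{ab}\Delta_{ab}^T .$$

For every matrix $\mathbf T$,

$$\sum_{a\ne b}p_{ab}\langle\mathbf w_{ab},\mathbf T\Delta_{ab}\rangle=\langle\mathbf T,\mathbf A(p,\mathbf w)\rangle_{\mathcal F}. \tag{6}$$

**Lemma 3.** *Let $p$ be a stress on separated points.*

*(i) $\|\mathbf A(p,\mathbf w^*)\|_{\mathcal F}^2\ge\frac23\mathcal E(p)$.*

*(ii) For every direction family $\mathbf w$, the points and the stress can be jointly relabelled so that $\|\mathbf A(p,\mathbf w)\|^2_{\mathcal F}\le6\mathcal E(p)$.*

*Proof.* Put $\mathbf g_{ab}=p_{ab}\Delta_{ab}$, $E_1=\sum_{a,b}\|\mathbf g_{ab}\|^2$ and $E_2=\sum_a\|\mathbf f_a\|^2$.

(i) The row of $\mathbf A$ indexed by $\mathbf e_a$ is $-2\mathbf f_a^T/\sqrt3$. The row indexed by $\mathbf e_{ab}$, $a<b$, is $2\mathbf g_{ab}^T/\sqrt3$. The squared norm is thus $\frac23E_1+\frac43E_2$.

(ii) For a uniform permutation $\sigma$, let

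$$\mathbf A_\sigma=2\sum_{\{a,b\}}\mathbf w_{\sigma(a)\sigma(b)}\mathbf g_{ab}^T.$$

Each summand is independent of the orientation of its pair. Expand $\mathbb E\|\mathbf A_\sigma\|_{\mathcal F}^2$. Two disjoint pairs contribute zero, because exchanging the labels of one pair reverses the sign of its direction. Orient two pairs that share one point away from that point. This gives

$$\mathbb E\|\mathbf A_\sigma\|_{\mathcal F}^2=2\theta_0E_1+4\theta_1\sum_a\sum_{b\ne c}\langle\mathbf g_{ab},\mathbf g_{ac}\rangle=2\theta_0E_1+4\theta_1(E_2-E_1).$$

Here $\theta_0=\mathbb E\|\mathbf w_{\sigma(1)\sigma(2)}\|^2$ and $\theta_1=\mathbb E\langle\mathbf w_{\sigma(1)\sigma(2)},\mathbf w_{\sigma(1)\sigma(3)}\rangle$, with $\theta_1=0$ if $k=2$. Both have absolute value at most one. The mean is therefore at most $6E_1+4E_2$, and some $\sigma$ does at least as well. □

**Lemma 4.** *For $k$ separated points of $\mathbb R^d$, let*

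$$\Lambda(\mathbf T)=\frac1{k^2}\sum_{a\ne b}[1-\langle\mathbf w^*_{ab},\mathbf T\Delta_{ab}\rangle]_+ .$$

*(i) Some $\mathbf T$ has $\Lambda(\mathbf T)=0$ and $\|\mathbf T\|^2_{\mathcal F}\lesssim\Phi_d(k)$.*

*(ii) For each $\delta\in(0,1]$, some $\mathbf T$ has $\Lambda(\mathbf T)\le\delta$ and $\|\mathbf T\|^2_{\mathcal F}\lesssim k\delta^{-1/4}$.*

*Proof.* Let $q$ range over symmetric matrices with zero diagonal and entries in $[0,k^{-2}]$, and let $W$ denote the total of $q$. By (6) and the minimax theorem,

$$\min_{\|\mathbf T\|_{\mathcal F}\le\tau}\Lambda(\mathbf T)=\max_q\big(W-\tau\|\mathbf A(q,\mathbf w^*)\|_{\mathcal F}\big).$$

For $W>0$, Lemma 3(i) bounds the expression in the maximum by

$$W\Big(1-\tau\sqrt{\tfrac23\mathcal E(q/W)}\Big).$$

By Theorem 1(i), this is nonpositive for all $q$ when $\tau^2$ is a large enough multiple of $\Phi_d(k)$. This proves (i).

For (ii), the expression is at most $\delta$ when $W\le\delta$. When $W>\delta$, the entries of $q/W$ are at most $1/(\delta k^2)$. By Theorem 1(ii), the expression is then nonpositive when $\tau^2$ is a large enough multiple of $k\delta^{-1/4}$. □

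**Lemma 5.** *Let $\boldsymbol\mu_1,\dots,\boldsymbol\mu_k\in\mathbb R^{d_0}$ be separated, with $d_0\le k$, and let $\rho\ge1$. There is a $\rho$-separable sample with $\mathbf x_{i_a}=\boldsymbol\mu_a$ on which the must-link constraints force $\|\mathbf L\|^2_{\mathcal F}\le9d_0\gamma\rho$.*

*Proof.* Put all examples of class $a$ at $\boldsymbol\mu_a$. Then, for each $a\le d_0$, move one example of class $a$ other than $i_a$ by $\varepsilon=1/(3\sqrt\rho)$ along the $a$-th axis.

Distances are at most $\varepsilon$ within classes and at least $1-2\varepsilon\ge1/3$ across classes. Thus $\mathbf L_0=3\mathbf I$ shows that the sample is $\rho$-separable. The must-link constraint in class $a\le d_0$ bounds the squared norm of row $a$ of $\mathbf L$ by $\gamma/\varepsilon^2=9\gamma\rho$. □

*Proof of Theorem 2.* **Upper bound.** Let $\mathbf L_0$ witness the $\rho$-separability of a sample. The points $\boldsymbol\mu_a=\mathbf L_0^T\mathbf x_{i_a}$ are separated. Take $\mathbf T$ from Lemma 4(i) and set $\mathbf L=2\mathbf L_0\mathbf T^T$. The linear constraints of (2) hold. Each image is within $2\|\mathbf T\|_{\mathcal F}/\sqrt\rho$ of the image of its representative. The remaining constraints therefore hold once $\rho\ge16\|\mathbf T\|_{\mathcal F}^2/\gamma$.

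**Lower bound.** We may assume that $\mathcal K$ is nonempty. For $a<b$, the set of differences $\mathbf z_{i_b}-\mathbf z_{i_a}$ arising in $\mathcal K$ is convex and avoids the open unit ball. By separation, there is a unit vector $\mathbf w_{ab}$ with

$$\langle\mathbf w_{ab},\mathbf z_{i_b}-\mathbf z_{i_a}\rangle\ge1\quad\text{throughout }\mathcal K.$$

With $\mathbf w_{ba}=-\mathbf w_{ab}$, this holds for all $a\ne b$.

Let $d_0=\min(d,5)$ if $k\ge5$, and $d_0=1$ otherwise. Then $d_0\le k$ and $\Phi_{d_0}(k)\asymp\Phi_d(k)$. Samples in $\mathbb R^{d_0}$ embed in $\mathbb R^d$ by adding zero features.

Take the example of Theorem 1(i) in $\mathbb R^{d_0}$, relabel it by Lemma 3(ii), and form the sample of Lemma 5. If this sample reaches $\mathcal K$, then (6) gives

$$1\le\sum_{a\neq b}p_{ab}\langle\mathbf w_{ab},\mathbf L^T\Delta_{ab}\rangle\le\|\mathbf L\|_{\mathcal F}\|\mathbf A(p,\mathbf w)\|_{\mathcal F}\le\sqrt{270\,\gamma\rho\,\mathcal E(p)}.$$

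Hence $\rho\gtrsim\Phi_d(k)/\gamma$. □

## 3 Proof of Theorem 3

A convex pair bound also determines a direction for each pair of classes.

**Lemma 6.** *If $\ell$ is finite, convex and at least $[1-\|\mathbf z'-\mathbf z\|^2]_+$, then $\ell(\mathbf z,\mathbf z')\ge[1-\langle\mathbf w,\mathbf z'-\mathbf z\rangle]_+$ for some $\mathbf w$ of norm at most one.*

*Proof.* Separate the epigraph of $\ell$ from the hypograph of the concave function $1-\|\mathbf z'-\mathbf z\|^2$. Both functions are finite everywhere, so this gives an affine function lying between them.

The affine function is bounded below on the subspace $\mathbf z=\mathbf z'$. It thus has the form $\lambda-\langle\mathbf v,\mathbf z'-\mathbf z\rangle$. Evaluating at $\mathbf z'-\mathbf z=\mathbf v/2$ gives

$$\lambda\ge1+\|\mathbf v\|^2/4\ge\max(1,\|\mathbf v\|).$$

Since $\ell\ge0$, the vector $\mathbf w=\mathbf v/\lambda$ has the required property. □

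*Proof of Theorem 3.* **(i)** Let $\mathbf L_0$ witness separability, and let $\boldsymbol\mu_a$ be the image of one support point of class $a$. These points are separated, and $\|\mathbf L_0^T\mathbf x-\boldsymbol\mu_y\|\le\rho^{-1/2}$ almost surely. Take $\mathbf T$ from Lemma 4(ii) with $\delta=\rho^{-4/5}$, and set $\mathbf L=2\mathbf L_0\mathbf T^T$.

Similar pairs have probability $1/k$, so they contribute at most $4\|\mathbf T\|_{\mathcal F}^2/(k\rho)$.

For classes $a\ne b$, put $t=\langle\mathbf w^*_{ab},\mathbf T\Delta_{ab}\rangle$ and $s=4\|\mathbf T^T\mathbf w^*_{ab}\|/\sqrt\rho$. Then

$$1-\langle\mathbf w^*_{ab},\mathbf z'-\mathbf z\rangle\le1-2t+s=2(1-t)+(s-1)\le2[1-t]_++\frac{s^2}4.$$

Every vector $\mathbf u$ of the output space satisfies $\langle\mathbf w^*_{ab},\mathbf u\rangle^2\le u_a^2+u_b^2+u_{ab}^2$. Summing over the pairs and over the columns of $\mathbf T$ gives

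$$\sum_{a\ne b}\|\mathbf T^T\mathbf w^*_{ab}\|^2\le2k\|\mathbf T\|^2_{\mathcal F}.$$

Dissimilar pairs therefore contribute at most $4\delta+16\|\mathbf T\|^2_{\mathcal F}/(k\rho)$. Altogether,

$$B_{\ell^*}(\mathcal D)\le4\delta+\frac{20\|\mathbf T\|^2_{\mathcal F}}{k\rho}\lesssim\delta+\frac{\delta^{-1/4}}\rho=2\rho^{-4/5}.$$

**(ii)** Let $r=\lceil C_1\rho^{1/10}\rceil$ and $k=r^{12}$, where $C_1\ge3$ is a sufficiently large absolute constant. Apply Lemma 6 to each $\ell_{ab}$ with $a<b$, and extend the resulting vectors to a direction family $\mathbf w$.

Take the example of Theorem 1(ii) and relabel it by Lemma 3(ii). With $\mathbf A=\mathbf A(p,\mathbf w)$, we have

$$\max p_{ab}\lesssim \frac{r^8}{k^2},\qquad\|\mathbf A\|^2_{\mathcal F}\lesssim\frac1{kr^2}.$$

Let $y$ be uniform and $\mathbf x=\boldsymbol\mu_y+\boldsymbol\zeta/(4\sqrt\rho)$, where $\boldsymbol\zeta$ is an independent uniform signed coordinate vector of $\mathbb R^4$. The matrix $\mathbf L_0=2\mathbf I$ shows that this distribution is $\rho$-separable.

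Fix $\mathbf L$ and $\mathbf o$. All the functions $\ell_{ab}$ are nonnegative, so it suffices to bound one part of the expectation.

Suppose first that $\|\mathbf L\|_{\mathcal F}\|\mathbf A\|_{\mathcal F}\le1/2$. By Lemma 6, Jensen's inequality and (6), dissimilar pairs contribute at least

$$\frac1{k^2}\sum_{a<b}[1-\langle\mathbf w_{ab},\mathbf L^T\Delta_{ab}\rangle]_+\ge\frac{1-\langle\mathbf L^T,\mathbf A\rangle_{\mathcal F}}{2k^2\max p_{ab}}\gtrsim r^{-8}.$$

Otherwise $\|\mathbf L\|^2_{\mathcal F}\gtrsim kr^2$. The difference of two independent copies of $\boldsymbol\zeta$ has covariance $\mathbf I/2$. Similar pairs thus contribute at least

$$\frac1k\Big(\frac{\|\mathbf L\|^2_{\mathcal F}}{32\rho}-\gamma\Big)\ge\frac{c_1r^2}\rho-r^{-12}\ge(c_1C_1^{10}-1)\,r^{-8},$$

where $c_1>0$ is absolute and does not depend on $C_1$. Choose $C_1$ with $c_1C_1^{10}\ge2$.

In both cases the expectation is $\gtrsim r^{-8}\asymp\rho^{-4/5}$. □

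## 4 Proof of Theorem 4

*Proof.* (i) A nonempty product target is bounded. Indeed, each factor lies within distance $\sqrt\gamma$ of any point in the factor of another example of the same class. It therefore suffices to treat bounded targets.

Place the classes at distinct points of a line, three of them at $0$, $1$ and $t>1$. This sample is $\rho$-separable for every $\rho$. The first two classes force $\|\mathbf L\|\ge1$, so two of the images are at distance at least $t$. For large $t$, the sample cannot reach the target.

(ii) Let $\mathbf V$ have rows $\mathbf v_a-\bar{\mathbf v}$, where $\bar{\mathbf v}$ is the mean of the virtual points. Then

$$\|\mathbf V\|_{\mathcal F}^2=\frac1{2k}\sum_{a,b}\|\mathbf v_a-\mathbf v_b\|^2\ge k-1.$$

Place class $a$ at the coordinate $u_a$ of a uniform unit vector $\mathbf u\in\mathbb R^k$ orthogonal to $(1,\dots,1)$. These coordinates are almost surely distinct. The smallest affine regression risk is $\frac1k(\|\mathbf V\|_{\mathcal F}^2-\|\mathbf V^T\mathbf u\|^2)$. Its mean over $\mathbf u$ is

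$$\frac1k\Big(1-\frac1{k-1}\Big)\|\mathbf V\|^2_{\mathcal F}\ge1-\frac2k.$$

Some $\mathbf u$ with distinct coordinates attains at least this value. □

## 5 Proof of Theorem 5

*Proof.* **Lower bound.** For $k<8$ the claim follows from Theorem 2. Let $k\ge8$ and $m=\lfloor k/4\rfloor$.

Remove a closest remaining pair of virtual points $m$ times, obtaining pairs of classes $\{a_l,b_l\}$. Let $\eta>0$ be the distance within the last pair. Every removed pair has distance at most $\eta$. At least $k/2$ virtual points remain, at mutual distances at least $\eta$. By averaging over random signs, we can orient the removed pairs so that

$$\Big\|\sum_l(\mathbf v_{b_l}-\mathbf v_{a_l})\Big\|\le\eta\sqrt m.$$

Place the classes at $1,\dots,k$ on a line: first the $a_l$, then the remaining classes, then the $b_l$. Form the sample of Lemma 5 with $d_0=1$.

If this sample reaches $\mathcal K_{\mathbf v}$, the vector $\mathbf t=\mathbf L^T$ satisfies $\langle\mathbf t,\mathbf v_b-\mathbf v_a\rangle\ge\|\mathbf v_b-\mathbf v_a\|$ whenever $b$ immediately follows $a$. Summing along the line gives

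$$\langle\mathbf t,\mathbf v_{b_l}-\mathbf v_{a_l}\rangle\ge(k/2-1)\eta\qquad\text{for every }l.$$

Summing over $l$ yields $\|\mathbf t\|\ge(k/2-1)\sqrt m$. Since $\|\mathbf t\|^2\le9\gamma\rho$, we obtain $\rho\gtrsim k^3/\gamma$.

**Upper bound.** Let $\mathbf L_0$ witness $\rho$-separability and put $\boldsymbol\mu_a=\mathbf L_0^T\mathbf x_{i_a}$. Let $\mathbf T$ have rows

$$\mathbf t_a=\sum_{c\ne a}\frac{\boldsymbol\mu_a-\boldsymbol\mu_c}{\|\boldsymbol\mu_a-\boldsymbol\mu_c\|},$$

so that $\|\mathbf T\|^2_{\mathcal F}\le k^3$.

The term of index $c$ is a subgradient of $\|\cdot-\boldsymbol\mu_c\|$ at $\boldsymbol\mu_a$. By monotonicity of subgradients, each index $c\notin\{a,b\}$ contributes a nonnegative amount to $\langle\mathbf t_b-\mathbf t_a,\Delta_{ab}\rangle$. The indices $a$ and $b$ each contribute $\|\Delta_{ab}\|\ge1$. Hence

$$\Big\langle\frac{\mathbf e_b-\mathbf e_a}{\sqrt2},\mathbf T\Delta_{ab}\Big\rangle\ge1.$$

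Take $\mathbf L=3\mathbf L_0\mathbf T^T$ and $\rho\ge9k^3/\gamma$. Similar images are then within $\sqrt\gamma$ of each other. Dissimilar images differ by at least $3-2\sqrt\gamma\ge1$ in the required direction. The sample therefore reaches $\mathcal K_{\mathbf v}$. □
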